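# Inapproximability of min-max problems with a shared transcript

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutoski and Wu gave a parallel approximation scheme for min-max problems in which one player chooses a quantum transcript and the other chooses a measurement. They concluded that double quantum interactive proofs capture PSPACE. This paper determines what happens when both players write to the same transcript.

For classical transcripts the problem is solved by backward induction. For quantum transcripts, one minimization followed by one maximization is NP-hard to approximate within any constant additive error below 1/2. With $j+1$ alternating phases, approximation within a suitable constant is complete for $\Sigma_j^{\mathrm p}$.

The corresponding proof systems have competing provers who share one workspace and know each other's earlier operations. We prove that $j+1$ phases capture exactly the $j$th level of the exponential hierarchy, for every fixed $j\ge1$, even with exponentially small error. In particular, double quantum interactive proofs rise from PSPACE to NEXP when the second prover inherits the memory of the first. Our verifiers keep no secrets and are classical except for at most one entanglement test.

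## 1 Introduction

This paper establishes a limit on the min-max algorithm of Gutoski and Wu [GW13]. Let $\mathbb M_d$ denote the $d\times d$ complex matrices. The *extensions* of a density matrix $\sigma\in\mathbb M_m$ form the set
$$\mathrm{Ext}(\sigma)=\{X\in\mathbb M_{mn}: X\succeq0,\ \mathrm{Tr}_{\mathbb M_n}(X)=\sigma\}.$$
Fix a state $\sigma_1$, channels $\Phi_1,\dots,\Phi_{k-1}:\mathbb M_{mn}\to\mathbb M_m$, and an operator $0\preceq P\preceq I$. A *transcript*, in the sense of Kitaev [Kit02], is a sequence with $X_1\in\mathrm{Ext}(\sigma_1)$ and $X_{i+1}\in\mathrm{Ext}(\Phi_i(X_i))$.

Gutoski and Wu approximate the minimum of $\mathrm{Tr}(X_kP)$ over transcripts to within $\delta$, in parallel time polynomial in $k$, $1/\delta$ and $\log(mn)$. Their algorithm also tolerates an opponent who selects $P$ from a convex set given by an oracle. That opponent, however, never chooses an entry of the transcript. We let it do so, and study
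$$\lambda=\operatorname*{opt}_{X_1\in\mathrm{Ext}(\sigma_1)}\ \operatorname*{opt}_{X_2\in\mathrm{Ext}(\Phi_1(X_1))}\cdots\operatorname*{opt}_{X_k\in\mathrm{Ext}(\Phi_{k-1}(X_{k-1}))}\mathrm{Tr}(X_kP),\tag{1}$$
where each opt is a specified min or max. Each opt is a *step*, and a maximal run of steps of one kind is a *phase*. The first phase is always a minimization. With one phase, (1) is the semidefinite program of [GW13].

### 1.1 Formal statement of results

An instance of (1) is given by explicit matrices with rational real and imaginary parts. We call a gap problem complete for a class if it is hard for the class and some language in the class separates its two cases.

**Theorem 1 (Hardness of approximation).**

1. For every $\varepsilon\in(0,1/2)$ it is NP-hard to distinguish $\lambda\le\varepsilon$ from $\lambda\ge1-\varepsilon$, already when $k=2$.
2. For every $j\ge1$ there are constants $a<b$ such that distinguishing $\lambda\le a$ from $\lambda\ge b$ on instances with $j+1$ phases is $\Sigma_j^{\mathrm p}$-complete. Hardness holds with $k=j+1$.
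3. With no bound on the number of phases, this problem is PSPACE-complete for some constants $a<b$.

Thus, unless P = NP, the scheme of [GW13] does not extend to a single adversarial step, even if one settles for sequential polynomial time and error $0.49$.

### 1.2 Application: competing provers with a shared workspace

#### 1.2.1 Definitions

A *shared-workspace game* is an instance of (1) in which $\sigma_1$, the channels and the measurement $\{P,I-P\}$ are given by quantum circuits generated in polynomial time from an input $x$. The circuits use Hadamard, phase and Toffoli gates, and may create and discard qubits. Outcome $P$ means rejection, so the *yes-prover* minimizes and the *no-prover* maximizes.

The operational meaning is as follows. The verifier holds a register in state $\sigma_i$, where $\sigma_{i+1}=\Phi_i(X_i)$. Every qubit it gives up is sent to a workspace, which therefore holds a purification of $\sigma_i$. The prover whose turn it is knows all earlier operations, acts arbitrarily on the workspace, and sends part of it to the verifier. Since purifications are unique up to isometry, this prover can produce exactly the states in $\mathrm{Ext}(\sigma_i)$.

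Let $\mathrm{SWG}(j)$ be the class of languages that have such a game with at most $j$ phases, with $\lambda\le1-c$ on yes-instances and $\lambda\ge1-s$ on no-instances. Here $c,s$ are polynomial-time computable and $c-s\ge1/\mathrm{poly}(|x|)$.

Then $\mathrm{SWG}(1)=\mathrm{QIP}$. A two-phase game is a double quantum interactive proof in which the no-prover receives the yes-prover's memory. We also let message lengths vary and let the no-prover know the yes-prover's strategy, but neither of these affects the class DQIP of [GW13].

Write $\Sigma_j^{\mathrm{EXP}}$ for alternating time $2^{\mathrm{poly}(|x|)}$ with $j$ quantifier blocks, the first existential. In particular $\Sigma_1^{\mathrm{EXP}}=\mathrm{NEXP}$.

#### 1.2.2 Prior work

When provers have private memories, the quantum and classical classes agree:

- $\mathrm{QIP}=\mathrm{IP}=\mathrm{PSPACE}$ [LFKN92, Sha92, JJUW11];
- $\mathrm{DQIP}=\mathrm{DIP}=\mathrm{PSPACE}$ [GW13];
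- $\mathrm{QRG}=\mathrm{RG}=\mathrm{EXP}$ [FK97, GW07].

Grewal and Yirka [GY24] study provers who alternately extend their *own* earlier proofs. That hierarchy collapses to $\mathrm{QRG}(1)\subseteq\mathrm{PSPACE}$, even with polynomially many alternations. In the hierarchy of unentangled proofs [GSS+22], the third level lies in NEXP, and we know of no published proof that any level contains NEXP.

The closest classical result is due to Kiwi et al. [KLS+00]. They obtain NEXP from two competing provers and, with scaled-down resources, $\Sigma_j^{\mathrm p}$ from $j+1$ provers. Their provers commit to deterministic strategies and are questioned privately. Ours may randomize and see every coin.

Closest in technique is the work of Bassirian and Marwaha [BM24], building on [JW23, BFM24]. They show that QMA reaches NEXP if the verifier is granted an unphysical "superposition detector." Aaronson et al. [AGI+24] reach NEXP with non-collapsing measurements and low-degree testing. We borrow the idea that detecting superposition forces a prover to answer according to a fixed table. In our games the verifier obeys ordinary quantum mechanics, and the opposing prover does the detecting.

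#### 1.2.3 Our contribution

**Theorem 2 (Main result).** For every fixed $j\ge1$,
$$\mathrm{SWG}(j+1)=\Sigma_j^{\mathrm{EXP}}.$$
For any polynomial $p$, the same class is obtained with $c=1-2^{-p(|x|)}$ and $s=2^{-p(|x|)}$.

**Corollary 2.1.** $\mathrm{SWG}(2)=\mathrm{NEXP}$. Hence the containment $\mathrm{DQIP}\subseteq\mathrm{PSPACE}$ fails for a shared workspace unless $\mathrm{PSPACE}=\mathrm{NEXP}$.

Two phases with a shared workspace are therefore more powerful than polynomially many with private memories, unless $\mathrm{EXP}=\mathrm{NEXP}$. Classically, perfect information brings refereed games down from EXP to PSPACE.

### 1.3 Summary of techniques

Suppose the verifier stores a question and an answer, and erases everything else. If the answer is not determined by the question, then it is entangled with the workspace. The next prover can demonstrate this by completing a maximally entangled state. So a prover can be punished for letting an answer depend on information that it saw but was supposed to ignore. Section 3 makes this precise, and Section 4 combines it with known gap problems.

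For small error this idea needs more work. A test that almost never punishes a fixed table cannot punish a mixture of a few tables either, so a prover can only be held to a short *list*. In Section 6 the honest prover decodes the opponent's list and prepares a reply to every member. A chain of fingerprints ties consecutive moves together, and the permitted list size grows from phase to phase.

The upper bounds, in Section 5, use the Bures angle as in [GW13].

## 2 Preliminaries

The fidelity of two states is $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$. The Bures angle $A(\rho,\xi)=\arccos F(\rho,\xi)$ is a metric that does not increase under channels. We use two further facts.

**Proposition 3** ([JUW09, Lemma 7.2], [GW13, Section 2]).

1. For all states $\sigma,\sigma'$ and every $X\in\mathrm{Ext}(\sigma)$, there is $X'\in\mathrm{Ext}(\sigma')$ with $A(X,X')=A(\sigma,\sigma')$.
2. For all states $\rho,\xi$, we have $\frac12\|\rho-\xi\|_1\le A(\rho,\xi)\le\sqrt{\frac\pi2\|\rho-\xi\|_1}$.

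Define the values of the remaining game by
$$g_k(X)=\mathrm{Tr}(XP),\qquad v_i(\sigma)=\operatorname*{opt}_{X\in\mathrm{Ext}(\sigma)}g_i(X),\qquad g_{i-1}=v_i\circ\Phi_{i-1},$$
so that $\lambda=v_1(\sigma_1)$.

**Lemma 4.** Every $g_i$ and every $v_i$ is 1-Lipschitz in the Bures angle.

*Proof.* For $g_k$ this follows from Proposition 3(2). The property passes from $g_i$ to $v_i$ by Proposition 3(1), and from $v_i$ to $g_{i-1}$ by contractivity. ∎

In particular, all optima in (1) are attained. To bound $\lambda$ it suffices to give one prover a strategy, meaning a rule that chooses each of its matrices from the earlier ones.

A *subdistribution* is a nonnegative function $p$ of total mass $|p|\le1$. We write $p(y)=\sum_b p(y,b)$ for a marginal.

## 3 An entanglement test for short lists

### 3.1 Transparent verifiers

All our verifiers have a classical memory, so every $\sigma_i$ is diagonal. At each step the verifier reads a flag in its memory and does one of two things.

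- **Ordinary step.** It measures the memory and the message in the standard basis, then applies a classical randomized map. The map may erase data.
- **Test step.** The memory is a pair $(c,a)$ with $a\in\{0,1\}^t$. The verifier measures $c$. It then measures $a$ together with $t$ message qubits using $\{\Psi,I-\Psi\}$, where $\Psi$ projects onto $2^{-t/2}\sum_a|a\rangle|a\rangle$. The prover who sent the message wins on outcome $\Psi$ and loses otherwise.

Once a winner is declared, the verifier stores only that verdict and ignores later messages. We call such a verifier *transparent*.

**Lemma 5.** In an ordinary step, the available moves amount exactly to the conditional distributions of the message given the whole memory. If a test step is reached with subdistribution $p(c,a)$, the largest probability of reaching and passing it is
$$B(p)=2^{-t}\sum_c\Big(\sum_a\sqrt{p(c,a)}\Big)^2.\tag{2}$$
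Moves for different values of the flag can be chosen independently.

*Proof.* Since the flag and $c$ are measured, only the corresponding diagonal blocks of the extension matter. These blocks can be chosen independently.

In an ordinary step only the diagonal entries matter. They form an arbitrary joint distribution with the prescribed marginal.

In a test step, the normalized block $X_c$ is an arbitrary extension of $\rho_c=\mathrm{diag}\,p(\cdot\mid c)$. By monotonicity of the fidelity,
$$\mathrm{Tr}(X_c\Psi)=F(X_c,\Psi)^2\le F(\rho_c,I/2^t)^2=2^{-t}\Big(\sum_a\sqrt{p(a\mid c)}\Big)^2.$$
Proposition 3(1), applied to the extension $\Psi$ of $I/2^t$, shows that equality is attainable. ∎

Formula (2) is a case of the duality between conditional min- and max-entropy [KRS09].

Once both strategies are fixed, a transparent game is an ordinary random process driven by fresh coins. Any object computed from the *distributions* in that process is fixed, and does not depend on the outcomes of the coins. We will take union bounds over such objects.

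### 3.2 The list test

Suppose the memory contains a question $y$ and a binary string $b$, and let $T=2^t$. In the *list test with parameter $T$*, the verifier draws a uniformly random linear map $h$ into $\mathbb F_2^t$. It erases everything except $c=(y,h)$ and $a=h(b)$, and runs a test step. Hashing is used here as in the set-size protocol of Goldwasser and Sipser [GS89].

**Lemma 6 (List test).** Let $p(y,b)$ be a subdistribution.

1. Suppose each $y$ has at most $N$ values $b$ with $p(y,b)>0$. Then the list test on $p$ is passed with probability at most $(N/T)|p|$.
2. For every integer $D\ge1$ there is a subdistribution $p'\le p$ with two properties. For each $y$, the difference $p-p'$ is supported on fewer than $D$ values $b$. The list test on $p'$ can be passed with probability at least $(1-T/D)|p'|$.

*Proof.* Item 1 follows from (2) and the Cauchy–Schwarz inequality.

For item 2, let $w_y$ be the $D$th largest value of $p(y,\cdot)$, or zero if there are fewer than $D$ values. Put $p'(y,b)=\min\{p(y,b),w_y\}$. The support condition holds. Also $p'(y)\ge Dw_y$, so $p'(b\mid y)\le1/D$ whenever $p'(y)>0$.

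Fix such a $y$, and let $u_h$ be the distribution of $h(b)$ under $p'(\cdot\mid y)$. Distinct strings collide under $h$ with probability $1/T$, so
$$\mathbb E_h\sum_a u_h(a)^2\le\frac1D+\frac1T.$$
Hölder's inequality gives $1\le(\sum_a\sqrt{u_h(a)})^2\sum_a u_h(a)^2$. By Jensen's inequality,
$$\mathbb E_h\,\frac1T\Big(\sum_a\sqrt{u_h(a)}\Big)^2\ge\frac1{1+T/D}\ge1-\frac TD.$$
Multiply by $p'(y)$, sum over $y$, and apply (2). ∎

## 4 Hardness of the min-max problem

### 4.1 Two steps

A label cover instance is a bipartite graph with a map $\pi_e:\Sigma_1\to\Sigma_2$ on each edge $e=(u,y)$. Its value is the largest fraction of edges on which a labeling has $\pi_e(\text{label of }u)=\text{label of }y$. For every $\eta>0$ there are constant-size alphabets for which it is NP-hard to distinguish value 1 from value at most $\eta$ [ALM+98, Raz98].

*Proof of Theorem 1(1).* Choose a power of two $T\ge1/\varepsilon$, an integer $D\ge2T/\varepsilon$, and $\eta=\varepsilon/(2D)$.

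Initially the memory holds the left endpoint $u$ of a random edge. The yes-prover supplies a label $\alpha$. The verifier draws a random edge $e=(u,y)$ at $u$ and sets $b=\pi_e(\alpha)$. The no-prover then takes the list test on $(y,b)$ with parameter $T$. This instance has $k=2$ and polynomial size.

If some labeling satisfies every edge, the yes-prover uses it. Then $b$ is a function of $y$, and Lemma 6(1) gives $\lambda\le1/T\le\varepsilon$.

Suppose instead that the value is at most $\eta$. Any move of the yes-prover is a randomized labeling of the left vertices. Giving each $y$ its most likely value $b$ shows that the resulting distribution satisfies $\sum_y\max_b p(y,b)\le\eta$. The subdistribution in Lemma 6(2) therefore has mass at least $1-D\eta$. Since $B$ is monotone,
$$\lambda\ge(1-T/D)(1-D\eta)\ge1-\varepsilon.\qquad∎$$

### 4.2 More phases

Consider a 3CNF formula whose variables are split into $j$ blocks. Players $E$ and $U$ assign the blocks alternately, with $E$ assigning the last. Player $E$ maximizes the fraction of satisfied clauses and $U$ minimizes it. Let $\omega$ be the value.

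Ko and Lin [KL95] (see also [HRT07]) show that, for some $\eta_j>0$, distinguishing $\omega=1$ from $\omega\le1-\eta_j$ is $\Sigma_j^{\mathrm p}$-hard for odd $j$ and $\Pi_j^{\mathrm p}$-hard for even $j$. For unbounded $j$ it is PSPACE-hard with an absolute constant gap [CFLS95].

**Proposition 7.** From such a formula one can construct in polynomial time a transparent game with $j+1$ alternating steps, in which $E$ wins with probability exactly $7/16+\omega/8$ under optimal play.

*Proof.* The memory starts with a random clause. At step $i\le j$, the owner of block $i$ supplies a bit for each of the three positions whose variable lies in that block.

To *audit* a player, the verifier picks one of the three positions at random. If its variable $v$ does not belong to that player, a fair coin decides the game. Otherwise the verifier keeps only $c=v$ and the supplied bit $a$. The other player then takes a test step with $t=1$.

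After step $j-1$ (at the outset, if $j=1$), the verifier audits $U$ with probability $1/2$. If it does not, play continues through step $j$. The verifier then audits $E$ with probability $3/4$. With the remaining probability, $E$ wins exactly when the supplied bits satisfy the clause.

Either player can use the following strategy. After each of the opponent's steps, round every variable $v$ in the opponent's block to a bit $a$ maximizing $p(v,a)$. Here $p(v,a)$ is the probability that a random position holds $v$ and received $a$, given that no audit has begun. Later moves do not change these numbers. Choose one's own blocks optimally against the rounded blocks, and supply bits accordingly.

Let $\theta=\sum_v\min_a p(v,a)$, summed over the opponent's variables. The clause contains a bit that differs from its rounded value with probability at most $3\theta$. By (2), the player can win an audit of the opponent with probability
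$$\tfrac12+\sum_v\sqrt{p(v,0)p(v,1)}\ge\tfrac12+\theta.$$
The player's own bits are determined by their variables, so it wins its own audit with probability at least $1/2$.

If $E$ uses this strategy, then $E$ wins with probability at least
$$\tfrac12(\tfrac12+\theta)+\tfrac38\cdot\tfrac12+\tfrac18(\omega-3\theta)\ge\tfrac7{16}+\tfrac\omega8.$$
If $U$ uses it, then $E$ wins with probability at most
$$\tfrac12\cdot\tfrac12+\tfrac38(\tfrac12-\theta)+\tfrac18(\omega+3\theta)=\tfrac7{16}+\tfrac\omega8.\qquad∎$$

Take the first player to be the yes-prover. For even $j$ that player is $U$, which complements the $\Pi_j^{\mathrm p}$-hard problem. This proves the hardness claims in Theorem 1(2) and 1(3).

## 5 An alternating algorithm

**Proposition 8.** Given an instance of (1) with $j+1$ phases, a threshold $\theta$ and an accuracy $\delta$, one can distinguish $\lambda\le\theta-\delta$ from $\lambda\ge\theta+\delta$ in alternating time polynomial in the input length and $1/\delta$. The algorithm uses $j$ quantifier blocks, the first existential.

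*Proof.* Choose an inverse-polynomial $\eta$ so that $\kappa=(\pi\sqrt m\,\eta/2)^{1/2}$ is at most $\delta/(3k)$.

Let $\mathcal N$ be the set of states in $\mathbb M_{mn}$ whose entries have real and imaginary parts in $\frac1R\mathbb Z$. For some $R=\mathrm{poly}(mn/\eta)$, every state is within trace norm $\eta$ of $\mathcal N$. To see this, mix in the maximally mixed state with weight $\eta/4$, round, and correct the trace in one diagonal entry.

For each step $i$ of the first $j$ phases, guess $X\in\mathcal N$, existentially for a min and universally for a max. Call $X$ *legal* if its partial trace is within Frobenius distance $\eta$ of the current state $\sigma$. Membership in $\mathcal N$ and legality can be checked exactly in polynomial time, and the first player to violate either loses. Continue from $\Phi_i(X)$.

Every true extension of $\sigma$ is within trace norm $\eta$, and hence within angle $\kappa$, of a legal guess. Conversely, the partial trace of a legal guess is within trace norm $\sqrt m\,\eta$ of $\sigma$. By Proposition 3, the guess is within angle $\kappa$ of a true extension. By Lemma 4 and backward induction, each guessed step therefore adds an error of at most $\kappa$, for a total of at most $\delta/3$.

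The last phase is a semidefinite program of the form treated in [GW13]. One prepends a constant channel to fix the initial state, and replaces $P$ by $I-P$ if the phase is a maximization. By [GW13, Theorem 1], its value can be found to within $\delta/3$ in deterministic polynomial time. Accept if the resulting estimate is at most $\theta$. ∎

This completes the proof of Theorem 1, since alternating polynomial time equals PSPACE. It also gives $\mathrm{SWG}(j+1)\subseteq\Sigma_j^{\mathrm{EXP}}$, because the verifier's matrices can be written down exactly in exponential time.

## 6 Shared-workspace games for the exponential hierarchy

Fix $L\in\Sigma_j^{\mathrm{EXP}}$ and an input $x$. We construct a transparent verifier for $L$ with $j+1$ phases and exponentially small error.

### 6.1 Arithmetization

The Cook–Levin construction, in the succinct form of [BFL91], turns the alternating computation into the following *assignment game*. Boolean variables are indexed by $\{0,1\}^\nu$, with $\nu=\mathrm{poly}(|x|)$, and are divided into $j$ consecutive blocks. The provers assign the blocks alternately, beginning with the yes-prover. The last mover wins exactly when the assignment $Z$ satisfies a 3CNF formula $\varphi$. The yes-prover has a winning strategy if and only if $x\in L$.

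The last block includes the tableau of the deterministic computation that certifies the last mover's win. A clause is described by $(w,s)=(w_1,w_2,w_3,s_1,s_2,s_3)$, and asserts that $Z(w_a)=s_a$ for some $a$. There is a Boolean formula $C$, constructible in polynomial time, such that this clause is in $\varphi$ exactly when $C(w,s,o)=1$ for some auxiliary string $o$.

Let $\mathbb F$ be a field of size $q$, a power of two. Write $Z_{\le i}$ for $Z$ with all blocks after the $i$th set to zero. Partial plays are padded with zeros in the same way. Put $\mathrm{eq}(r,w)=\prod_a(r_aw_a+(1-r_a)(1-w_a))$. We say that $Z$ *matches* the fingerprint $(r,e)\in\mathbb F^\nu\times\mathbb F$ if
$$\sum_{w\in\{0,1\}^\nu}\mathrm{eq}(r,w)Z(w)=e.$$
The left side is the multilinear extension of $Z$, evaluated at $r$. Two distinct assignments give the same value for at most a $\nu/q$ fraction of points $r$.

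Below, a *polynomial* on $\mathbb F^\nu$ or on a line has total degree at most $\nu$ unless stated otherwise. Given $i$ and fingerprints $(r_{i-1},e_{i-1})$ and $(r_i,e_i)$, call a polynomial $f$ *valid* if its restriction $Z$ to $\{0,1\}^\nu$ has these properties:

- $Z$ is Boolean;
- $Z_{\le i-1}$ matches $(r_{i-1},e_{i-1})$, and $Z_{\le i}$ matches $(r_i,e_i)$;
- if $i=j$, then $Z$ satisfies $\varphi$.

The next lemma is a standard use of the sum-check protocol [LFKN92, BFL91].

**Lemma 9.** There is a classical public-coin protocol, running in time $\mathrm{poly}(|x|,\log q)$, that either rejects or outputs a pair $(u,\beta)\in\mathbb F^\nu\times\mathbb F$. The point $u$ is a function of the coins alone and is uniformly distributed. Moreover:

1. For each valid $f$, some prover always obtains an output with $f(u)=\beta$.
2. For each invalid $f$, every prover obtains such an output with probability at most $\Delta/q$. Here $\Delta=\mathrm{poly}(|x|)$ does not depend on $q$.

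*Proof.* Arithmetize $C$, and also formulas $\chi_i(w)$ stating that $w$ lies in the first $i$ blocks. The resulting degrees are $\mathrm{poly}(|x|)$. Replace $C$ by zero if $i<j$. The verifier draws random vectors $\rho,\rho'$ and runs sum-check on four identities, with all sums over Boolean strings:
$$\sum_w\mathrm{eq}(\rho,w)f(w)(1-f(w))=0,$$
$$\sum_w\chi_{i'}(w)\,\mathrm{eq}(r_{i'},w)f(w)=e_{i'}\qquad(i'=i-1,\ i),$$
$$\sum_{w,s,o}\mathrm{eq}(\rho',(w,s,o))\,C(w,s,o)\prod_{a=1}^3(f(w_a)-s_a)=0.$$
They all hold if $f$ is valid. If $f$ is invalid, one of them fails, except with probability $\mathrm{poly}(|x|)/q$ over $\rho,\rho'$.

The final checks need the values of $f$ at six independent uniform points. Let $\Gamma$ be the curve of degree at most five that passes through them at six fixed parameters. The prover sends a univariate $G$ of degree at most $5\nu$, claimed to equal $f\circ\Gamma$. The verifier performs the final checks using $G$, draws $\alpha\in\mathbb F$, and outputs $(\Gamma(\alpha),G(\alpha))$. The point $\Gamma(\alpha)$ is an affine combination of independent uniform points, so it is uniform.

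Item 1 is immediate. For item 2, soundness of sum-check covers the runs with $G=f\circ\Gamma$. In the other runs, $G(\alpha)=f(\Gamma(\alpha))$ with probability at most $5\nu/q$. ∎

### 6.2 From lists of values to lists of polynomials

We use the line-point low-degree test, first analyzed in this regime by Arora and Sudan [AS03]. Throughout, $\ell$ is a uniform line in $\mathbb F^\nu$ and $y$ is a uniform point of $\ell$.

**Theorem 10** ([HKSS24, Theorem 1.5]). There is an absolute constant $\tau>0$ with the following property. Let $\gamma>(\nu/q)^\tau$, let $J:\mathbb F^\nu\to\mathbb F$ be any function, and let $g_\ell$ be a polynomial on each line $\ell$. If $\Pr[g_\ell(y)=J(y)]\ge2\gamma$, then some polynomial agrees with $J$ on at least a $\gamma$ fraction of $\mathbb F^\nu$.

Standard list-decoding arguments give the form we need.

**Lemma 11.** There is an absolute constant $C_0\ge2$ with the following property. Let $0<\varepsilon\le1/2$ and $q\ge(\nu D/\varepsilon)^{C_0}$. Suppose each $y\in\mathbb F^\nu$ has a set $\Lambda(y)$ of at most $D$ field elements. Then there is a set $\mathcal F$ of at most $2D/\varepsilon$ polynomials such that, for every choice of polynomials $g_\ell$,
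$$\Pr\big[g_\ell(y)\in\Lambda(y)\text{ and }g_\ell\ne f|_\ell\text{ for all }f\in\mathcal F\big]\le5\varepsilon.$$

*Proof.* Let $\mu(f)=\Pr_y[f(y)\in\Lambda(y)]$. We first show that at most $2D/\theta$ polynomials have $\mu(f)\ge\theta$, provided $q\ge5D\nu/\theta^2$.

Give each pair $(y,b)$ weight $q^{-\nu}$. The pairs with $b\in\Lambda(y)$ have total weight at most $D$. The graphs of two distinct polynomials overlap in weight at most $\nu/q$. If $M=\lfloor2D/\theta\rfloor+1\le3D/\theta$ polynomials had $\mu(f)\ge\theta$, inclusion–exclusion would give the contradiction
$$D\ge M\theta-\frac{M^2\nu}{2q}>D.$$

Put $\gamma=\varepsilon/(2D)$, and define
$$\mathcal F=\{f:\mu(f)\ge\varepsilon\},\qquad\mathcal Q=\{f:\mu(f)\ge\gamma/2\}.$$
Then $|\mathcal F|\le2D/\varepsilon$ and $|\mathcal Q|\le8D^2/\varepsilon$. The event in the lemma is covered by the following three events.

*(a) The value $g_\ell(y)$ lies in $\Lambda'(y)=\Lambda(y)\setminus\{f(y):f\in\mathcal Q\}$.* Suppose this has probability more than $\varepsilon$. Then for some index $d\le D$, the value $g_\ell(y)$ is the $d$th element of $\Lambda'(y)$ with probability more than $2\gamma$. Let $J(y)$ be that element when it exists, and $y_1^{\nu+1}$ otherwise.

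Theorem 10 gives a polynomial $f$ with agreement at least $\gamma$ with $J$. It agrees with $y_1^{\nu+1}$ on at most a $(\nu+1)/q\le\gamma/2$ fraction of points. So $f(y)\in\Lambda'(y)$ on at least a $\gamma/2$ fraction. Then $f\in\mathcal Q$, which contradicts the definition of $\Lambda'$. Thus (a) has probability at most $\varepsilon$.

*(b) Some $f\in\mathcal Q$ has $f(y)=g_\ell(y)$ but $f|_\ell\ne g_\ell$.* This has probability at most $|\mathcal Q|\nu/q\le\varepsilon$.

*(c) Some $f\in\mathcal Q\setminus\mathcal F$ has $f|_\ell=g_\ell$ and $f(y)\in\Lambda(y)$.* Fix $f\in\mathcal Q\setminus\mathcal F$, and consider the fraction of points $y\in\ell$ with $f(y)\in\Lambda(y)$. Its mean is below $\varepsilon$. Two distinct random points of a random line form a uniform distinct pair, so its variance is at most $\varepsilon/q$. By Chebyshev's inequality it exceeds $2\varepsilon$ with probability at most $1/(\varepsilon q)$. Thus (c) has probability at most $2\varepsilon+|\mathcal Q|/(\varepsilon q)\le3\varepsilon$. ∎

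Since $\mathcal F$ depends only on $\Lambda$, the bound extends by averaging to a randomized choice of $g_\ell$ made before $y$ is drawn. It also holds if some runs stop before producing $g_\ell$.

### 6.3 The verifier

Let $\varepsilon$ be a negative power of two, and set
$$N_i=(2/\varepsilon^3)^i,\qquad T_i=N_{i-1}/\varepsilon,\qquad D_i=T_i/\varepsilon,$$
so that $N_i=2D_i/\varepsilon$. Take $q$ to be the least power of two with $q\ge(\nu\Delta N_j/\varepsilon)^{C_0}$. Then $\log q$ is polynomial in $|x|$, $j$ and $\log(1/\varepsilon)$.

Start with $(r_0,e_0)=(0,0)$. For $i=1,\dots,j$, run the following *stage*, whose *mover* is the owner of block $i$.

1. Draw $r_i\in\mathbb F^\nu$. The mover announces $e_i$ or concedes.
2. Run the protocol of Lemma 9 with the mover, who loses if it rejects. Let $(u,\beta)$ be its output.
3. Draw a random direction, which defines a line $\ell$ through $u$. (If the direction is zero, reject $x$ and stop.) The mover announces a polynomial $g$ on $\ell$, and loses if $g(u)\ne\beta$.
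4. Draw $y\in\ell$ and set $b=g(y)$.
5. The other prover decides whether to *challenge*. A challenge ends the game with the list test on $(y,b)$ with parameter $T_i$, taken by the challenger.

If stage $j$ ends without a challenge, its mover wins.

Items 1–4 of stage $i$ belong to phase $i$, and item 5 opens phase $i+1$. The verifier is therefore transparent, has $j+1$ phases, and runs in time $\mathrm{poly}(|x|,j,\log(1/\varepsilon))$.

### 6.4 Containment of the exponential hierarchy

**Proposition 12.** The prover who has a winning strategy in the assignment game can win this game with probability at least $1-9j\varepsilon$.

*Proof.* Call this prover $H$ and the opponent $K$. Fix a winning strategy for $H$ in the assignment game. Call a partial play *good* if all of $H$'s blocks in it follow that strategy. Let $K$ use any strategy.

Prover $H$ maintains sets $\mathcal Z_i$ of at most $N_i$ good plays of length $i$. Initially $\mathcal Z_0$ contains only the empty play. These sets are computed from distributions, so they are fixed objects in the sense of Section 3.1.

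A zero direction occurs with probability at most $\varepsilon$ per stage. We count these runs as losses for $H$, and bound the other losses stage by stage.

*Stages in which $H$ moves.* Let $\mathcal Z_i$ consist of the plays in $\mathcal Z_{i-1}$, each extended by the winning strategy.

In a given run, $H$ selects the first member of $\mathcal Z_{i-1}$ that matches $(r_{i-1},e_{i-1})$. If there is none, $H$ concedes. This cannot happen when $i=1$, and otherwise we charge it to the preceding stage.

Let $f$ be the multilinear extension of the extended play. Prover $H$ announces $e_i=f(r_i)$, follows Lemma 9(1), and announces $g=f|_\ell$. The polynomial $f$ is valid. When $i=j$, this uses the fact that a good complete play is a win for $H$.

For each $y$, the value $b$ has at most $|\mathcal Z_i|\le N_{i-1}$ possibilities. This remains true on whichever runs $K$ chooses to challenge. By Lemma 6(1), $K$ wins by a challenge with probability at most $N_{i-1}/T_i=\varepsilon$.

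In every unchallenged run, $(r_i,e_i)$ is matched by a member of $\mathcal Z_i$. If $i=j$, then $H$ wins all these runs.

*Stages in which $K$ moves.* Let $p(y,b)$ be the subdistribution reaching item 5. Take $p'$ from Lemma 6(2) with $D=D_i$. On seeing $(y,b)$, prover $H$ challenges with probability $p'(y,b)/p(y,b)$ and then plays the test optimally. The probability of challenging and losing is at most $T_i/D_i=\varepsilon$.

In every unchallenged run, $b$ lies in a set $\Lambda(y)$ of fewer than $D_i$ values. Let $\mathcal F$ be given by Lemma 11, so that $|\mathcal F|\le N_i$. Write $Z^f$ for the restriction of $f$ to $\{0,1\}^\nu$, and define
$$\mathcal Z_i=\{Z^f_{\le i}:\ f\in\mathcal F,\ Z^f\text{ is Boolean},\ Z^f_{\le i-1}\in\mathcal Z_{i-1}\}.$$
These plays are good, because block $i$ belongs to $K$. Consider three exceptional events.

1. *The stage ends unchallenged, but $g$ is not the restriction of any member of $\mathcal F$.* The coins determine a uniform line, and $y$ is drawn after $g$ is announced. By Lemma 11 this has probability at most $5\varepsilon$.
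2. *Item 2 produces an output, and some invalid $f\in\mathcal F$ has $f(u)=\beta$.* Condition on the run through item 1. By Lemma 9(2) and a union bound over the fixed set $\mathcal F$, this has probability at most $N_i\Delta/q\le\varepsilon$.
3. *For some $f\in\mathcal F$ and $Z\in\mathcal Z_{i-1}$, the assignments $Z^f_{\le i-1}$ and $Z$ differ, but their multilinear extensions agree at $r_{i-1}$.* This is impossible for $i=1$. Otherwise $r_{i-1}$ is uniform and both sets are fixed, so the probability is at most $N_iN_{i-1}\nu/q\le\varepsilon$.

Take an unchallenged run in which none of these events occurs. There is $f\in\mathcal F$ with $g=f|_\ell$. Then $f(u)=g(u)=\beta$, so $f$ is valid. In particular $Z^f_{\le i-1}$ matches $(r_{i-1},e_{i-1})$.

Some member of $\mathcal Z_{i-1}$ also matches this fingerprint, because either $i=1$ or $H$ moved in the preceding stage. The two assignments must be equal. Hence $Z^f_{\le i}$ belongs to $\mathcal Z_i$ and matches $(r_i,e_i)$.

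If $i<j$, it follows that $H$ does not concede in the next stage. If $i=j$, then $Z^f$ is a good complete play that satisfies $\varphi$, although $K$ moved last. That contradicts the choice of $H$'s strategy, so no such run exists.

Including the zero direction, each stage therefore accounts for a losing probability of at most $9\varepsilon$. ∎

*Proof of Theorem 2.* Take the largest admissible $\varepsilon\le2^{-p(|x|)}/(9j)$. Proposition 12 places $L$ in $\mathrm{SWG}(j+1)$ with the stated error. The reverse containment was proved in Section 5. ∎

## 7 Consequences and extensions

### 7.1 The role of the entanglement test

Suppose a transparent verifier has no test steps. By backward induction, each $v_i$ is then linear in the distribution of the memory, and a prover can optimize separately for each memory value. The game is an ordinary stochastic game of perfect information, and can be evaluated in polynomial space.

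Such verifiers therefore capture PSPACE for any number of phases. The rise to the exponential hierarchy comes entirely from one measurement, made at most once per run.

### 7.2 Robustness with respect to error

Theorem 2 shows that, for every fixed number of phases from two upward, an inverse-polynomial gap can be improved to exponentially small error without adding a phase. As with DQIP in [GW13], this follows from the characterization, and we do not give a direct transformation of the verifier.

For explicit instances, we have proved the gap $(\varepsilon,1-\varepsilon)$ under polynomial-time reductions only for NP-hardness. The constants in Theorem 1(2) and 1(3) are small.

### 7.3 Polynomially many phases

Propositions 8 and 12 remain valid when $j$ is polynomial in $|x|$, because $\log N_j$ grows only linearly with $j$. Shared-workspace games with no restriction on phases therefore capture alternating exponential time with polynomially many alternations.

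### 7.4 Verifiers who send nothing

Our verifiers erase data, which physically means returning it to the workspace. We leave open the power of a verifier who only accumulates messages and measures them at the end. That model would differ from the collapsing hierarchy of [GY24] only in letting each prover extend the joint state of all earlier proofs.
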